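# Stochastic Ordering of $t$-Statistics in Predictive Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a nearly integrated predictor, the $t$-statistic of a predictive quantile regression has a nonstandard limit. We ask whether this limit always lies on one side of the standard normal, and how far from it. We prove that the Dickey–Fuller $t$-distribution with an intercept or any polynomial trend is stochastically smaller than the normal, as is its local-to-unity version at every nonexplosive root. With negative endogeneity, the conventional left-tailed test is therefore conservative at every level. With a linear trend, the ordering fails at sufficiently explosive roots. For the regression with an intercept, we also bound the opposite tail by a normal tail with a closed-form shift, uniformly in the endogeneity. The two bounds give critical values for the switching test of Maynard, Shimotsu and Kuriyama that do not rely on simulation.

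## 1 Introduction

In this paper, we compare the null limit of the predictive quantile regression $t$-statistic with the standard normal. Maynard, Shimotsu and Kuriyama (2024, henceforth MSK) show that, when the predictor has root $1+c/T$, this limit is
$$Z(c,\delta)=\delta\xi+\sqrt{1-\delta^2}\,Z. \tag{1}$$
Here $\xi$ is the demeaned local-to-unity Dickey–Fuller $t$-ratio, $Z$ is an independent standard normal, and $\delta$ is a long-run correlation, usually negative. The same family arises in mean regression (Cavanagh, Elliott and Stock, 1995; Campbell and Yogo, 2006).

The test of MSK switches from a Bonferroni procedure to the ordinary $t$-test when $c$ appears to lie below a threshold $c_L$. Its validity (their Proposition 4) requires two inequalities for $c<c_L$ and $\delta\le0$. The lower percentile of $Z(c,\delta)$ must be at least the normal one, and the upper percentile must be at most the critical value used. The support for both is a table of simulated percentiles. The conservative critical values of Cavanagh et al. (1995) and Harvey, Leybourne and Taylor (2021) are also found by simulation. We know of no proof of even the direction of the distortion.

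Existing theory does not settle the question. Convergence to the normal as $c\to-\infty$ (Phillips, 1987, 2014) gives no inequality at a fixed $c$. Abadir (1995) finds the unit root distribution in closed form, and Bishwal (2000) gives a Berry–Esseen rate for the Ornstein–Uhlenbeck drift estimator, but both treat the model without an intercept. The intercept is a major source of the distortion (Chen and Deo, 2009), and it destroys the martingale structure of the numerator. The closest result in form is that of Harremoës (2016), who shows that the signed log-likelihoods of inverse Gaussian and gamma variables are stochastically smaller than the normal. His proofs use explicit univariate densities, which are not available here.

We make three contributions. First, we prove that $\xi$ is stochastically smaller than the normal for every $c\le0$, every polynomial trend and every centered Gaussian initial condition. We also show that the restriction on $c$ cannot be dropped in general. Second, in the intercept case, we bound the upper percentiles of $Z(c,\delta)$ by the normal ones plus an explicit term of order $|c|^{-1/2}$. Third, we complete the proof of validity of the left-tailed switching test and obtain a proven critical value for the right-tailed one. At MSK's threshold and the 5% level, this value is 1.97, against about 1.86 by simulation.

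Section 2 states the inequalities, Section 3 applies them to testing, and Section 4 concludes. Proofs, auxiliary results and a table follow in the appendices.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, $\varphi_s$ is the $N(0,s)$ density, and $z_\alpha:=\Phi^{-1}(\alpha)$. We write $\equiv$ for equality in distribution, and $U\le_{st}V$ if $\Pr(U>x)\le\Pr(V>x)$ for all $x$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2[0,1]$.

## 2 The Limiting Distribution of the $t$-Statistic

### 2.1 Model and Assumptions

**Assumption 1.** $dJ(r)=cJ(r)\,dr+dW(r)$ on $[0,1]$, where $W$ is a standard Brownian motion and $J(0)\sim N(0,\sigma_0^2)$, $\sigma_0\ge0$, is independent of $W$.

This includes the zero and the stationary initial conditions. For $n\ge1$, let $\Pi$ be the orthogonal projection onto the space $\mathcal P$ of polynomials of degree less than $n$. Define
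$$X:=J-\Pi J,\qquad M:=\int_0^1X\,dW,\qquad S:=\|X\|^2,\qquad \xi:=M/\sqrt S,$$
where $\int J\,dW$ is an Itô integral and $\int\Pi J\,dW$ is taken pathwise. Define $Z(c,\delta)$ by (1).

The limit in MSK has $n=1$ and $\sigma_0=0$. At $c=0$, the cases $n=1$ and $n=2$ give the Dickey–Fuller $t$-distributions with an intercept and with a linear trend. Since $Z(c,-\delta)\equiv-Z(c,\delta)$, each result for $\delta\le0$ has a mirror image for $\delta\ge0$.

### 2.2 Direction of the Distortion

**Proposition 1.** *Suppose that Assumption 1 holds, $n\ge1$ and $c\le0$. Then, for every real $x$:*

*(a) $\Pr(\xi\le x)\ge\Phi(x)$.*

*(b) $\Pr(Z(c,\delta)\le x)\le\Phi(x)$ for $-1\le\delta\le0$, with strict inequality if $-1<\delta<0$.*

Thus, for $-1<\delta<0$, normal critical values under-reject on the left and over-reject on the right at every level.

Inequalities for self-normalized martingales do not apply to $(M,S)$. For example, when $n=1$ and $c=0$, Lemma 2 gives $E\exp(\lambda M-\lambda^2S/2)=\lambda/(e^\lambda-1)$, which is unbounded. Instead, we write $\Pr(\xi\le x)-\Phi(x)$ as the integral of a function of two variables along a parabola. We then show from its Laplace transform that this function is nonnegative.

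### 2.3 Magnitude of the Distortion

For $c\le0$, define
$$\theta:=\sqrt{c^2+4\pi^2},\qquad \beta(c):=\frac{\sqrt{17}+\theta-|c|}{\sqrt{2\theta}}.$$
Because $\theta-|c|=4\pi^2/(\theta+|c|)$, the function $\beta(c)$ decreases to zero as $c\to-\infty$.

**Proposition 2.** *Suppose that Assumption 1 holds, $n=1$ and $c\le0$. Then, for all $\delta\in[-1,1]$ and $x\ge0$,*
$$\Pr\big(Z(c,\delta)\ge x+\beta(c)\big)\le1-\Phi(x).$$

For $\delta\le0$ and $\alpha\le1/2$, the two propositions place the $1-\alpha$ quantile of $Z(c,\delta)$ in $[z_{1-\alpha},\,z_{1-\alpha}+\beta(c)]$.

### 2.4 Explosive Roots

On the explosive side, the answer depends on the deterministic terms.

**Proposition 3.** *Suppose that Assumption 1 holds.*

*(a) If $n=1$, $0<c\le2$ and $\delta\le0$, then $\Pr(Z(c,\delta)\le x)\le\Phi(x)$ for all $x\le0$.*

*(b) If $\sigma_0=0$, then, as $c\to+\infty$,*
$$\Pr(\xi>0)=\frac12+(-1)^n\frac{2n}{\pi c}+o(c^{-1}).$$

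By part (b), the conclusion of Proposition 1 is false for the regression with a linear trend when $c$ is large.

## 3 Inference

Let $t(\tau)$ be the HAC $t$-statistic for the slope at quantile $\tau$, and let $t^+(\tau,c)$ be the fully modified (FM) statistic computed at $c$. Let $[\underline c,\overline c]$ be a first-stage confidence interval for $c$.

**Assumption 2.** Under the null and at the true $c$: (i) $t(\tau)\Rightarrow Z(c,\delta_\tau)$ with $n=1$; (ii) $t^+(\tau,c)\Rightarrow N(0,1)$; (iii) $\liminf_T\Pr(\underline c\le c\le\overline c)\ge1-\alpha_1$.

Parts (i) and (ii) are the conclusions of Propositions 2 and 3 of MSK.

Fix $c_L<0$ and $\alpha\le1/2$. The one-tailed switching-FM test rejects when both of the following hold.

- If $\overline c\ge c_L$, the level-$\alpha$ FM test rejects at every point of $[\underline c,\overline c]$.
- If $\underline c\le c_L$, the test based on $t(\tau)$ rejects.

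We let the latter test reject when $t(\tau)\le z_\alpha$ in the left tail, as in MSK. In the right tail, it rejects when $t(\tau)\ge z_{1-\alpha}+\beta(c_L)$.

**Proposition 4.** *Suppose that Assumption 2 holds and $\delta_\tau\le0$.*

*(a) If $c\le2$, then $\limsup_T\Pr(t(\tau)\le z_\alpha)\le\alpha$.*

*(b) For every real $c$, each one-tailed switching-FM test has limiting null rejection probability at most $\alpha_1+\alpha$.*

By part (a), the left-tailed test needs no first stage and no correction when $c\le2$. The usual upper confidence bound for the slope is then valid as it stands.

For the right-tailed test, $c_L=-90$ and $\alpha=0.05$ give the critical value $1.968$. Table 1 compares the bound with the percentiles simulated by MSK. It is loose near the unit root, where the test uses the FM statistic. For the tabulated $c\le-80$, it is within $0.12$ of the simulated value.

## 4 Conclusion

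For nonexplosive roots, the limiting $t$-distribution lies entirely on one side of the normal. With an intercept, its percentiles on that side exceed the normal ones by at most $\beta(c)$. These two facts suffice to control the level of the switching test.

Some questions remain open. We have not proved that the percentiles are monotone in $c$ and $\delta$, so we replace MSK's simulated right-tailed critical value rather than verify it. Their simulations suggest that $\sqrt{17}$ could be lowered to about $3$. We also do not know whether the ordering holds for $n=1$ and $c>2$, or for nonrandom nonzero initial conditions.

## Appendix A: Proofs

Let $H(\lambda,q):=E e^{\lambda M-qS}$ on $\mathcal O:=\{q>\lambda^2/2\}$. We use the variables
$$u:=\lambda+c,\qquad p:=q+c\lambda+c^2/2,\qquad \mu:=\sqrt{2p},\qquad z:=\mu/2.$$
Then $\mu^2-u^2=2q-\lambda^2$, so $\mathcal O=\{\mu>|u|\}$. A prime denotes $\partial/\partial p$.

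Let $i_l(z):=\sqrt{\pi/(2z)}\,I_{l+1/2}(z)$ be the modified spherical Bessel function. We use the standard identities (Watson, 1944)
$$z(i_{l-1}-i_{l+1})=(2l+1)i_l,\qquad \frac{di_l}{dz}=i_{l+1}+\frac lz\,i_l=i_{l-1}-\frac{l+1}z\,i_l, \tag{2}$$
$$G_l(z):=z^{-l}i_l(z)=G_l(0)\prod_{j\ge1}\big(1+z^2/t_{l,j}^2\big). \tag{3}$$
Here the $t_{l,j}$ are the positive zeros of the Bessel function $J_{l+1/2}$. Consecutive orders have no common positive zero. Put
$$L:=i_n(z)/i_{n-1}(z),\qquad D:=G_{n-1}(z)G_n(z).$$
From (2),
$$2\frac{d}{d\mu}\log G_{n-1}=L,\qquad 2\frac{dL}{d\mu}=1-L^2-\frac{4nL}{\mu}. \tag{4}$$

A function of $p>0$ is *completely monotone* (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. It is *Bernstein* if it is nonnegative and has a CM derivative. CM functions are closed under sums, products and finite pointwise limits. If $f>0$ is Bernstein, then so is $\sqrt f$, and $1/f$ and $e^{-yf}$, $y\ge0$, are CM (Schilling, Song and Vondraček, 2012, Chapters 1 and 3).

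Let $\mathcal L_+$ be the class of finite functions on $\mathcal O$ of the form $\int e^{\lambda m-qs}\nu(ds,dm)$ with $\nu\ge0$. It is closed under sums, products and convergent mixtures. It contains $e^{uy-ps}$, which is a constant multiple of $e^{\lambda(y-cs)-qs}$. Hence it contains every CM function of $p$.

### A.1 Proof of Proposition 1

By Lemma 2, $H=Ce^{-u/2}(D\Delta)^{-1/2}$, where
$$\Delta=\mu^2-u^2+\Psi-2ku,\qquad \Psi=g^2\mu/L+h^2\mu L,\qquad k=gh,$$
and $g>h\ge0$. Let $\mathcal B:=\partial_\lambda+\lambda\partial_q=\partial_u+u\,\partial_p$. Then
$$\frac{-\mathcal BH}{q-\lambda^2/2}=H\,\Gamma,\qquad \Gamma:=\frac{B(u)}{\mu^2-u^2},\qquad B(u):=1+\mathcal B\log(D\Delta)=1+u\frac{D'}D+\frac{u\Psi'-2k}{\Delta}.$$
Since $H\in\mathcal L_+$, Lemma 1 gives part (a) once we show that $\Gamma\in\mathcal L_+$.

For fixed $p$, $\Gamma$ is a rational function of $u$. Define $\kappa:=(\mu^2+k^2+\Psi)^{1/2}$ and $\kappa_\pm:=\kappa\mp k$. Then
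$$\Delta=(\kappa_+-u)(\kappa_-+u),\qquad \Delta|_{u=\pm\mu}=\mu(g\mp hL)^2/L>0, \tag{5}$$
where positivity holds because $0<L<1$ by Lemma 3. Therefore $\kappa_-\ge\kappa_+>\mu$. The function $\Gamma$ has at most four poles, all simple, and vanishes at infinity. Hence
$$\Gamma=\frac{A_1}{\mu+u}+\frac{A_2}{\kappa_-+u}+\frac{A_3}{\kappa_+-u}+\frac{A_4}{(\mu-u)(\kappa_+-u)}, \tag{6}$$
with coefficients that depend on $p$ only.

By Lemma 3, $\Psi$ is Bernstein, and so are $\kappa$ and $\mu$. Consequently,
$$\frac1{\kappa_\pm\mp u}=\int_0^\infty e^{\pm(u+k)y}e^{-\kappa y}\,dy\in\mathcal L_+,$$
and likewise $1/(\mu\mp u)\in\mathcal L_+$. It remains to show that $A_1,\dots,A_4$ are CM.

We first evaluate $B(\pm\mu)$. The operator $\mathcal B$ annihilates $\mu^2-u^2$, so on the curves $u=\pm\mu$ it acts as $\pm d/d\mu$. On these curves, (5) gives $D\Delta=2G_{n-1}^2(g\mp hL)^2$. By (4),
$$B(\pm\mu)=1\pm L-\frac{h(1-L^2-4nL/\mu)}{g\mp hL}=\frac{(g-h)(1\pm L)+4nhL/\mu}{g\mp hL}.$$

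Let $\ell:=1-L$. Taking residues in (6) at $-\mu$, $-\kappa_-$ and $\mu$, and using (5), we obtain
$$A_1=\frac{B(-\mu)}{2\mu}=\frac{(g-h)\ell+4nhL/\mu}{2\mu\,(g+h-h\ell)},$$
$$A_2=\frac{\kappa_-\kappa'-1}{\kappa_-^2-\mu^2}=\frac{(\kappa_-^2-\mu^2)'}{2(\kappa_-^2-\mu^2)},$$
$$A_4=\frac{(\kappa_+-\mu)B(\mu)}{2\mu}=\frac{(g-h+h\ell)\,\big[(g-h)(1+1/L)+4nh/\mu\big]}{2(\kappa_-+\mu)}.$$
As $u\to\infty$, $u\Gamma\to-D'/D$. This gives
$$A_3=A_1+A_2+D'/D.$$

By Lemma 3, $\ell$, $L/\mu$ and $D'/D$ are CM. The functions $1/L=\sum_{j\ge0}\ell^j$ and $1/(g+h-h\ell)$ are convergent power series in $\ell$ with nonnegative coefficients, so they are CM. So are $1/\mu$ and $1/(\kappa_-+\mu)$, as reciprocals of Bernstein functions. Thus $A_1$ and $A_4$ are CM.

Since $\kappa_-^2-\mu^2=\Psi+2k^2+2k\kappa$ is Bernstein, $A_2$ is CM. Then $A_3$ is CM as well, and part (a) follows.

For part (b), let $F$ be the distribution function of $\xi$, and let $Y:=|\delta|\xi+\sqrt{1-\delta^2}Z\equiv-Z(c,\delta)$. The cases $\delta\in\{-1,0\}$ are immediate. Otherwise $Y$ is continuously distributed, and
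$$\Pr(Y\le x)-\Phi(x)=E\,(F-\Phi)\!\left(\frac{x-\sqrt{1-\delta^2}Z}{|\delta|}\right).$$
Because $\Gamma>0$, Lemma 1 shows that $F>\Phi$ on a set of positive Lebesgue measure. The expectation is therefore positive. ∎

### A.2 Proof of Proposition 2

For $\delta\ge0$ the result follows from Proposition 1, so let $\delta<0$. Define the increasing function $\psi(s):=|c|\sqrt s-1/(2\sqrt s)$. By Lemma 4 and $k\ge0$,
$$-Z(c,\delta)\equiv\rho\,\xi^\circ+\sqrt{1-\rho^2}\,Z,\qquad \xi^\circ\ge\psi(S_0+S_1)\ge\psi(S_0).$$

Let $V$ be the variable of Lemma 5. By quantile coupling, we may take $S_0$ to be a nondecreasing function of $V$ with $S_0\ge V$, and $V$ independent of $(S_1,R,Z)$. Put $\eta:=\psi(V)$, so that $\eta\le\xi^\circ$. At the point $\psi(s)$, the density of $\eta$ divided by $\varphi$ is proportional to
$$\frac{s^{-3}\exp\{-1/(8s)-\theta^2s/2\}}{\varphi(\psi(s))\,d\psi(s)/ds}\ \propto\ \frac{s^{-3/2}e^{-2\pi^2s}}{1+2|c|s}.$$
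This ratio is decreasing. When $c=0$, it is zero on $[0,\infty)$, above the range of $\psi$. Given $(S_1,R)$, the coefficient $\rho$ is a nondecreasing function of $\eta$. Lemma 6, applied conditionally on $(S_1,R)$, gives
$$\eta\le_{st}-Z(c,\delta). \tag{7}$$

To bound the left tail of $\eta$, let $\zeta:=\theta\sqrt V-1/(2\sqrt V)$. Write $2\theta s=e^{2t}$, so that $V=s$ corresponds to $\zeta=\sqrt{2\theta}\sinh t$. The density of $\zeta$ divided by $\varphi$ is proportional to $s^{-3/2}/(1+2\theta s)$, and hence to $e^{-4t}/\cosh t$. By the Cauchy–Schwarz inequality, its logarithmic derivative with respect to $\zeta$ satisfies
$$-\frac{4+\tanh t}{\sqrt{2\theta}\cosh t}\ge-\frac{4\operatorname{sech}t+|\tanh t|}{\sqrt{2\theta}}\ge-\sqrt{\frac{17}{2\theta}}=:-\beta_1.$$
The density of $\zeta$ divided by the $N(-\beta_1,1)$ density is therefore nondecreasing. Hence $\Pr(\zeta\le y)\le\Phi(y+\beta_1)$ for all $y$.

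Take $y=-x-\beta_1<0$, and let $s_y$ be the value of $V$ at which $\zeta=y$. Then $s_y\le1/(2\theta)$, so
$$\psi(s_y)=y-(\theta-|c|)\sqrt{s_y}\ge-x-\beta(c).$$
It follows that $\Pr(\eta\le-x-\beta(c))\le\Pr(V\le s_y)\le\Phi(-x)$. Together with (7), this proves the result. ∎

### A.3 Proof of Proposition 3

For part (a), Lemma 2 gives $k\le0$, so $\xi^\circ<0$ in Lemma 4. There $\rho<1$, and $\rho$ is independent of $Z$. For $x\le0$,
$$\Pr(Z(c,\delta)\le x)\le\Pr\big(\sqrt{1-\rho^2}\,Z\ge-x\big)\le\Phi(x).$$

For part (b), define
$$\zeta_1:=\int_0^1e^{-cr}dW,\qquad \zeta_2:=\int_0^1(I-\Pi)e^{cr}\,dW,\qquad Y(r):=\int_r^1e^{-c(s-r)}dW(s).$$
Then $J(r)=e^{cr}\zeta_1-Y(r)$. Itô's product rule gives $M=\zeta_1\zeta_2+\varepsilon$, where
$$\varepsilon=-1-\int_0^1\!\!\int_0^se^{-c(s-r)}dW(r)\,dW(s)+\int_0^1\Pi Y\,dW.$$
Expanding $\Pi Y$ in an orthonormal basis of $\mathcal P$ shows that $E|\varepsilon|\le2+n$.

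The product of the standard deviations of $\zeta_1$ and $\zeta_2$ is asymptotic to $e^c/(2c)$. Their covariance is
$$1-\langle e^{-cr},\Pi e^{cr}\rangle\sim-K(0,1)\,e^c/c^2,$$
where $K$ is the kernel of $\Pi$, given in (10), and $K(0,1)=\sum_{l<n}(-1)^l(2l+1)=(-1)^{n-1}n$. Their correlation is thus $r_c\sim(-1)^n2n/c$, and $\Pr(\zeta_1\zeta_2>0)=1/2+\pi^{-1}\arcsin r_c$.

The signs of $M$ and $\zeta_1\zeta_2$ differ with probability at most
$$\Pr(|\varepsilon|>e^{c/2})+\Pr(|\zeta_1\zeta_2|\le e^{c/2})=O(\sqrt c\,e^{-c/4}).$$
The expansion follows. ∎

### A.4 Proof of Proposition 4

Part (a) follows from Propositions 1(b) and 3(a) and the portmanteau theorem.

For part (b), we use the case distinction in MSK's proof of their Proposition 4. The event $c\notin[\underline c,\overline c]$ has limiting probability at most $\alpha_1$. Consider its complement.

If $c\ge c_L$, then $\overline c\ge c_L$. A rejection then requires the FM test to reject at the true $c$, which has limiting probability $\alpha$.

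If $c<c_L$, then $\underline c<c_L$, and a rejection requires the test based on $t(\tau)$ to reject. In the left tail, this has limiting probability at most $\alpha$ by Proposition 1(b). In the right tail, the same bound follows from Proposition 2 and $\beta(c)\le\beta(c_L)$. ∎

## Appendix B: Auxiliary Results

The first lemma is a general criterion for a self-normalized ratio to lie below the normal. The operator in it comes from Stein's (1972) characterization of the normal law.

**Lemma 1.** *Let $S>0$ and $M$ be any random variables with $H<\infty$ on $\mathcal O$. Suppose that*
$$\frac{-(\partial_\lambda+\lambda\partial_q)H}{q-\lambda^2/2}\in\mathcal L_+.$$
*Then $\Pr(M/\sqrt S\le x)\ge\Phi(x)$ for all $x$. Unless the displayed function is zero, the inequality is strict on a set of positive Lebesgue measure.*

*Proof.* Define the random function
$$\chi(s,m):=\left(S\,\frac{m-M}{s-S}-M\right)\varphi_{s-S}(m-M)\,I\{s>S\}.$$
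For $s>S$, differentiation gives
$$-\frac{\partial}{\partial s}\Phi\!\left(\frac{x\sqrt s-M}{\sqrt{s-S}}\right)=\frac{\chi(s,x\sqrt s)}{2s}.$$
The right side has the sign of $Sx-M\sqrt s$, which changes at most once. Its absolute value therefore has integral at most $2$. If $M/\sqrt S\ne x$, its integral is $I\{M/\sqrt S\le x\}-\Phi(x)$. With $\Lambda:=E\chi$, Fubini's theorem gives, for all but countably many $x$,
$$\Pr(M/\sqrt S\le x)-\Phi(x)=\int_0^\infty\Lambda(s,x\sqrt s)\,\frac{ds}{2s}. \tag{8}$$

On $\mathcal O$, we have $\iint|\chi|e^{\lambda m-qs}\,dm\,ds\le C_{\lambda,q}(S+|M|)e^{\lambda M-qS}$. This has finite mean because $H$ is finite on the open set $\mathcal O$. Evaluating the Gaussian integral,
$$\iint\Lambda(s,m)e^{\lambda m-qs}\,dm\,ds=\frac{E[(\lambda S-M)e^{\lambda M-qS}]}{q-\lambda^2/2}=\frac{-(\partial_\lambda+\lambda\partial_q)H}{q-\lambda^2/2}.$$
By uniqueness of Laplace transforms, $\Lambda\ge0$ almost everywhere. So (8) is nonnegative for almost all $x$, and for all $x$ by right continuity. If (8) vanishes for almost all $x$, then $\Lambda=0$ almost everywhere. ∎

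The next lemma evaluates $H$ by the Fredholm determinant method, which is standard in this literature (Nabeya and Tanaka, 1990). What we need from it is the particular factorization and the signs of $g$ and $h$.

**Lemma 2.** *Suppose that Assumption 1 holds and either (i) $c\le0$, or (ii) $n=1$ and $0<c\le2$. There are constants $C>0$, $g$ and $h$ such that, on $\mathcal O$,*
$$H=Ce^{-u/2}(D\Delta)^{-1/2},\qquad \Delta:=\mu^2-u^2+\Psi-2ku,$$
*where $\Psi:=g^2\mu/L+h^2\mu L$ and $k:=gh$. In case (i), $g>h\ge0$. In case (ii), $k\le0$.*

*Proof.* For a function $f$ on $[0,1]$, define
$$a:=\frac{f(1)+(-1)^nf(0)}{\sqrt2},\qquad b:=\frac{f(1)-(-1)^nf(0)}{\sqrt2},$$
so that $2ab=f(1)^2-f(0)^2$. The path $X$ is orthogonal to $\Pi J$ and to its derivative. Itô's formula then gives $M=a(X)b(X)-\tfrac12-cS$. Hence
$$H=e^{-\lambda/2}Ee^{-\mathcal R(X)/2},\qquad \mathcal R(f):=(\mu^2-c^2)\|f\|^2-2(u-c)ab.$$

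*Step 1: the law of $X$.* The process $X$ is centered Gaussian, with Cameron–Martin space $\mathcal H=\{f:\dot f\in L^2,\ \Pi f=0\}$. Its squared norm $\mathcal N(f)$ is the minimum of $\|\dot y-cy\|^2+y(0)^2/\sigma_0^2$ over $y=f+v$, $v\in\mathcal P$. When $\sigma_0=0$, the last term is replaced by the constraint $y(0)=0$. Splitting $\dot y-cy$ along $\mathcal P$,
$$\mathcal N(f)=\|(I-\Pi)\dot f-cf\|^2+\min_{v\in\mathcal P}\big\{\|w\|^2+y(0)^2/\sigma_0^2\big\},\qquad w:=\Pi\dot f+\dot v-cv. \tag{9}$$
Integration by parts gives $\Pi\dot f=f(1)K(\cdot,1)-f(0)K(\cdot,0)$, where, with $P_l$ the Legendre polynomials,
$$K(r,s):=\sum_{l<n}(2l+1)P_l(2r-1)P_l(2s-1). \tag{10}$$
We show that the minimum in (9) equals $(ga-hb)^2$ with the stated signs.

If $c=0$, then $v(0)$ is free and $\dot v$ ranges over the polynomials of degree less than $n-1$. The minimum is the squared component of $\Pi\dot f$ along $P_{n-1}(2r-1)$. This is $2(2n-1)a^2$, so $g>h=0$.

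If $c<0$, define $\Upsilon(w):=\int_0^\infty e^{cr}w(-r)\,dr$ on $\mathcal P$. The map $v\mapsto\dot v-cv$ is a bijection of $\mathcal P$, and $\Upsilon(\dot v-cv)=v(0)$. So $(w,y(0))$ is restricted only by $y(0)-\Upsilon(w)=f(0)-\Upsilon(\Pi\dot f)$. The minimum is therefore a positive multiple of the square of
$$f(0)-\Upsilon(\Pi\dot f)=d_0f(0)+(-1)^nd_1f(1)=\frac{(-1)^n}{\sqrt2}\big[(d_0+d_1)a-(d_0-d_1)b\big].$$
Here
$$d_0=1+\sum_{l<n}e_l,\qquad d_1=\sum_{l<n}(-1)^{n-1-l}e_l,\qquad e_l:=(2l+1)\int_0^\infty e^{cr}P_l(1+2r)\,dr.$$
The $e_l$ are positive and increasing in $l$. Hence $0<d_1<d_0$, and $g>h>0$.

In case (ii), the only restriction is $w+cy(0)=[(2-c)a+cb]/\sqrt2$. The minimum is the square of this quantity divided by $1+c^2\sigma_0^2$. Thus $k$ is a positive multiple of $c(c-2)\le0$.

*Step 2: reduction to two determinants.* Since $\langle(I-\Pi)\dot f,f\rangle=ab$,
$$\mathcal Q:=\mathcal N+\mathcal R=\mathcal Q_0-2u\,ab+(ga-hb)^2,\qquad \mathcal Q_0(f):=\|(I-\Pi)\dot f\|^2+\mu^2\|f\|^2.$$
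The form $\mathcal Q$ is positive definite on $\mathcal O$, because $\mathcal Q_0-2u\,ab=\|(I-\Pi)\dot f-uf\|^2+(\mu^2-u^2)\|f\|^2$. The form $\mathcal R$ is of trace class relative to $\mathcal N$. So $Ee^{-\mathcal R(X)/2}$ is the Fredholm determinant of $\mathcal Q$ relative to $\mathcal N$, raised to the power $-1/2$.

By Schur's formula, this determinant is a constant times the product of two factors. The first is the determinant of the restriction to $\mathcal H_0:=\{f\in\mathcal H:a=b=0\}$. The second is the determinant of the $2\times2$ form obtained by minimizing $\mathcal Q$ for given $(a,b)$.

To evaluate them, let $f_\pm:=(I-\Pi)e^{\pm\mu(r-1/2)}$. Use the expansion $e^{zx}=\sum_l(2l+1)i_l(z)P_l(x)$ at $x=\pm1$, and telescope the sums by (2). This gives
$$(a,b)(f_+)=\sqrt2\,z\,(i_{n-1},\,i_n),\qquad (a,b)(f_-)=(-1)^n\sqrt2\,z\,(i_{n-1},\,-i_n). \tag{11}$$

*Step 3: the first factor.* On $\mathcal H_0$, $\mathcal Q=\|\dot f\|^2+\mu^2\|f\|^2$ and $\mathcal N=\|\dot f\|^2+c^2\|f\|^2$. The factor is $\prod_j(\omega_j^2+\mu^2)/(\omega_j^2+c^2)$, where the $\omega_j^2>0$ are the eigenvalues of $\|\dot f\|^2$ relative to $\|f\|^2$.

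The eigenfunctions are the solutions in $\mathcal H_0$ of $\ddot f+\omega^2f\in\mathcal P$. These are the combinations of $f_\pm$ at $\mu^2=-\omega^2$ that have $a=b=0$. By (11), one exists exactly when $\omega/2$ is a zero of $J_{n-1/2}$ or $J_{n+1/2}$, and it is then unique up to scale. By (3), the factor is proportional to $D$.

*Step 4: the second factor.* The forms $\mathcal Q_0\mp2\mu\,ab=\|(I-\Pi)\dot f\mp\mu f\|^2$ are nonnegative and vanish at $f_\pm$. By (11), their minimized versions have null vectors $(1,\pm L)$. These two conditions determine the minimized $\mathcal Q_0$ as $\mu La^2+(\mu/L)b^2$. The second factor is therefore
$$(\mu L+g^2)(\mu/L+h^2)-(u+gh)^2=\Delta.\qquad∎$$

**Lemma 3.** *We have $0<L<1$. As functions of $p$, $L/\mu$, $D'/D$ and $1-L$ are CM, and $\mu L$ and $\mu/L$ are Bernstein.*

*Proof.* By (3) and (4), $L=\sum_j2z/(z^2+t_{n-1,j}^2)$, and $z^2=p/2$. So $L/\mu$ is CM and $\mu L$ is Bernstein. By (2), $\mu/L=\mu\,i_{n+1}/i_n+2(2n+1)$, which is Bernstein for the same reason. By (3), $D'/D$ is a sum of terms $1/(p+2t^2)$, so it is CM.

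By (2), the derivative of $e^zz^{n+1}(i_{n-1}-i_n)$ with respect to $z$ is $2ne^zz^ni_{n-1}$. Integrating from zero gives
$$1-L=2n\int_0^1r^{2n-1}e^{-(1-r)z}\,\frac{G_{n-1}(rz)}{G_{n-1}(z)}\,dr>0.$$
The exponential is CM. By (3), the ratio is a product of CM factors $r^2+(1-r^2)/(1+z^2/t_{n-1,j}^2)$. Hence $1-L$ is CM. ∎

**Lemma 4.** *Under the conditions of Lemma 2, there are independent $S_0>0$, $(S_1,R)$ and $Z\sim N(0,1)$, with $S_1\ge0$ and $R>0$, such that, for $\delta\le0$,*
$$-Z(c,\delta)\equiv\rho\,\xi^\circ+\sqrt{1-\rho^2}\,Z,$$
*where*
$$\xi^\circ:=\frac{kR-\frac12-c(S_0+S_1)}{\sqrt{S_0+S_1}},\qquad \rho:=|\delta|\sqrt{\frac{S_0+S_1}{S_0+S_1+R}}.$$
*Moreover, $Ee^{-qS_0}$ is proportional to $D^{-1/2}$ evaluated at $p=q+c^2/2$.*

*Proof.* Insert $\Delta^{-1/2}=\int_0^\infty(2\pi r)^{-1/2}e^{-r\Delta/2}dr$ into Lemma 2 to obtain
$$H\propto D^{-1/2}\int_0^\infty r^{-1/2}\,e^{u(kr-1/2)}\,e^{-r\Psi/2}\,E\big[e^{\lambda\sqrt rZ-qr}\big]\,dr.$$
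By (3) and Lemma 3, $D^{-1/2}$ and $e^{-r\Psi/2}$ are CM. Each is therefore a mixture of terms $e^{-ps}\propto e^{\lambda(-cs)-qs}$. Call the mixing variables $S_0$ and $S_1$, and let $R$ correspond to $r$. By uniqueness of Laplace transforms, the mixing measure has finite mass, and after normalization
$$(S,M)\equiv\Big(S_0+S_1+R,\ \ kR-\tfrac12-c(S_0+S_1)+\sqrt R\,Z\Big).$$
Substitute this in (1) and combine the two normal terms conditionally on $(S_0,S_1,R)$. ∎

The next proof bounds a Bessel phase function by its WKB approximation, a device also used by Filonov, Levitin, Polterovich and Sher (2023).

**Lemma 5.** *Let $n=1$ and $c\le0$. Let $V$ have density proportional to $s^{-3}\exp\{-1/(8s)-\theta^2s/2\}$ on $(0,\infty)$. Then $V\le_{st}S_0$.*

*Proof.* We first show that, for both variables, minus the derivative of the log Laplace transform at $q$ has the form $\int2\,dU(\omega)/(2q+c^2+\omega^2)$. Such a variable is infinitely divisible, with no drift and with Lévy density $s^{-1}e^{-c^2s/2}\int e^{-\omega^2s/2}dU(\omega)$.

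For $S_0$, the measure $U_0$ has mass $1/2$ at each $\omega_j$. The numbers $\omega_j/2$ are the positive zeros of $\sin t$ and of $\tan t-t$. In increasing order, therefore, $\omega_j\le(j+1)\pi$.

The Laplace transform of $V$ is proportional to $y^2K_2(y)$, where $y=\frac12\sqrt{2q+\theta^2}$ and $K_2$ is the modified Bessel function. Minus its logarithmic derivative in $q$ is $K_1(y)/(4yK_2(y))$. Grosswald (1976) shows that
$$\frac{K_1(y)}{yK_2(y)}=\frac2\pi\int_0^\infty\frac{d\Theta(t)}{y^2+t^2},\qquad \Theta(t):=\int_0^t\frac{2\,dr}{\pi r\,[J_2(r)^2+Y_2(r)^2]}.$$
So the measure for $V$ has distribution function $U_V(\omega)=\Theta(t)/\pi$ at $\omega=2\sqrt{t^2+\pi^2}$, and $U_V=0$ below $2\pi$.

It now suffices to show that, for all $s>0$,
$$\int e^{-\omega^2s/2}\,dU_0\ge\int e^{-\omega^2s/2}\,dU_V, \tag{12}$$
for then $S_0$ is distributed as $V$ plus an independent nonnegative variable.

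Let $\widetilde U$ have mass $1/4$ at $2\pi$. For each $m\ge2$, let it also have mass $1/2$ on $[m\pi,(m+1)\pi]$, spread uniformly in $\omega^2$. The integrand is decreasing and convex in $\omega^2$, so the trapezoid inequality gives
$$\int e^{-\omega^2s/2}dU_0\ge\frac12\sum_{m\ge2}e^{-m^2\pi^2s/2}\ge\int e^{-\omega^2s/2}d\widetilde U.$$
Integration by parts then yields (12) if $\widetilde U\ge U_V$ pointwise.

Up to a constant, $\Theta$ is the phase of the Hankel function of order two, and $\Theta(t)=t-3\pi/4+o(1)$ as $t\to\infty$. For $t>2$, the function $\sqrt{t^2-4}\,[J_2(t)^2+Y_2(t)^2]$ increases to $2/\pi$ (Watson, 1944, §13.74). Hence, for $t\ge2$,
$$\Theta(t)\le t-\frac{3\pi}4+\int_t^\infty\Big(1-\sqrt{1-4/r^2}\Big)dr\le t-\frac{3\pi}4+\frac8{3t},$$
where the last step uses $1-\sqrt{1-x}\le(x+x^2)/2$ on $[0,1]$. At $t=2$ the integral equals $\pi-2$, so $\Theta(2)\le\pi/4$. This gives $U_V\le1/4\le\widetilde U$ for $0\le t\le2$.

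For $t\ge2$, let $x:=\omega/\pi\in[m,m+1]$. Then
$$\pi\widetilde U(\omega)=\frac\pi4+\frac\pi2\left(m-2+\frac{x^2-m^2}{2m+1}\right)\ge\sqrt{t^2+\pi^2}-\frac{3\pi}4-\frac{\pi}{8(2m+1)}.$$
The function $t(\sqrt{t^2+\pi^2}-t)$ is increasing and exceeds $3.4$ at $t=2$. Also $2m+1\ge x>2t/\pi$, so $\pi/(8(2m+1))\le0.62/t$. Thus $\pi\widetilde U\ge t-3\pi/4+2.78/t>\Theta(t)$. ∎

The last lemma is a monotone stopping argument. Shin, Ramdas and Rinaldo (2019) use monotonicity of a similar kind to sign the bias of a stopped mean.

**Lemma 6.** *Let $\eta$ have density $w\varphi$ with $w$ nonincreasing. Let $\rho:\mathbb R\to(0,1]$ be nondecreasing, and let $Z\sim N(0,1)$ be independent of $\eta$. Then*
$$\eta\le_{st}\rho(\eta)\eta+\sqrt{1-\rho(\eta)^2}\,Z.$$

*Proof.* Let $f$ be smooth, bounded and nondecreasing, with bounded derivatives. Put $f_t(x):=Ef(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. Then $\partial_xf_t\ge0$ and $\varphi\,\partial_tf_t=\partial_x(\varphi\,\partial_xf_t)$. With $t(x):=-\log\rho(x)$, we must show that $\int(f_{t(x)}(x)-f(x))\,w(x)\varphi(x)\,dx\ge0$.

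The function $w$ is a mixture of indicators of half-lines $(-\infty,y)$, $y\le\infty$, so it suffices to treat one such indicator. Since $t(x)$ is nonincreasing, the set $\{x<y:t(x)>t\}$ is a half-line with some right endpoint $y_t\in[-\infty,\infty]$. The $x$-derivatives of $f_t$ are $O(e^{-t})$, so Fubini's theorem gives
$$\int_{-\infty}^y\big(f_{t(x)}-f\big)\varphi\,dx=\int_0^\infty\!\!\int_{-\infty}^{y_t}\partial_x(\varphi\,\partial_xf_t)\,dx\,dt=\int_0^\infty\varphi(y_t)\,\partial_xf_t(y_t)\,dt\ge0.\qquad∎$$

## Appendix C: Table

**Table 1: The 95th percentile of $Z(c,\delta)$ for $n=1$ and $\delta\le0$**

| $c$ | 0 | −10 | −50 | −80 | −100 | −130 | −190 |
|---|---|---|---|---|---|---|---|
| Lower bound (Proposition 1) | 1.645 | 1.645 | 1.645 | 1.645 | 1.645 | 1.645 | 1.645 |
| Simulated, $\delta=-1$ | 2.862 | 2.240 | 1.937 | 1.877 | 1.852 | 1.826 | 1.794 |
| Upper bound (Proposition 2) | 4.580 | 2.866 | 2.095 | 1.990 | 1.950 | 1.910 | 1.862 |

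The simulated row is taken from Table 1 of MSK, where $\sigma_0=0$. The bounds hold for every $\delta\in[-1,0]$ and $\sigma_0\ge0$.

## References

Abadir, K. M. (1995). The limiting distribution of the $t$ ratio under a unit root. *Econometric Theory* 11, 775–793.

Bishwal, J. P. N. (2000). Sharp Berry–Esseen bound for the maximum likelihood estimator in the Ornstein–Uhlenbeck process. *Sankhyā A* 62, 1–10.

Campbell, J. Y. and M. Yogo (2006). Efficient tests of stock return predictability. *Journal of Financial Economics* 81, 27–60.

Cavanagh, C. L., G. Elliott and J. H. Stock (1995). Inference in models with nearly integrated regressors. *Econometric Theory* 11, 1131–1147.

Chen, W. W. and R. S. Deo (2009). Bias reduction and likelihood-based almost exactly sized hypothesis testing in predictive regressions using the restricted likelihood. *Econometric Theory* 25, 1143–1179.

Filonov, N., M. Levitin, I. Polterovich and D. A. Sher (2023). Pólya's conjecture for Euclidean balls. *Inventiones Mathematicae* 234, 129–169.

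Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 103–109.

Harremoës, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

Harvey, D. I., S. J. Leybourne and A. M. R. Taylor (2021). Simple tests for stock return predictability with good size and power properties. *Journal of Econometrics* 224, 198–214.

Maynard, A., K. Shimotsu and N. Kuriyama (2024). Inference in predictive quantile regressions. arXiv:2306.00296.

Nabeya, S. and K. Tanaka (1990). A general approach to the limiting distribution for estimators in time series regression with nonstable autoregressive errors. *Econometrica* 58, 145–163.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74, 535–547.

Phillips, P. C. B. (2014). On confidence intervals for autoregressive roots and predictive regression. *Econometrica* 82, 1177–1195.

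Schilling, R. L., R. Song and Z. Vondraček (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Shin, J., A. Ramdas and A. Rinaldo (2019). Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems* 32.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium* 2, 583–602.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
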